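# One Bellman-Ford Schedule for Every Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman-Ford finishes in one pass if it is given a good order of the vertices, and Lattanzi, Svensson and Vassilvitskii showed how to learn such orders from past instances. Their advice is tied to a source. We ask whether it has to be: given a weighted graph, is there one short sequence of relaxations that computes exact distances from whichever source is chosen afterwards?

If the sequence must consist of full passes, the answer is no: planar graphs can require $\Omega(n^{1/6})$ passes. If it may return to a vertex at any moment, the answer is yes for every directed graph that excludes a fixed minor $K_h$. For arbitrary real weights without negative cycles, we construct a sequence that is correct for all sources and relaxes each vertex $(\log n)^{O(h)}$ times. Some such overhead is necessary, since planar digraphs can require $\Omega(\log n/\log\log n)$ relaxations per vertex on average. As a consequence, minor-free digraphs have exact DAG projections of polylogarithmic width.

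## 1. Introduction

An algorithm with predictions pays for its advice once and hopes to use it many times. How well this works depends on how many future queries the same advice can serve.

For the Bellman-Ford algorithm, the natural advice is the order in which vertices are relaxed. Lattanzi et al. (2023) observe that the number of passes is governed by how often shortest paths violate this order. They show how to choose an order, or a small collection of orders to alternate between, from sample instances. The source is fixed in their analysis, and their experiments compute a new order for each source. In many applications, however, the source is the part of the input that changes most often.

We therefore ask whether the advice can be made independent of the source. The question is nontrivial even when the weights are predicted perfectly. Each of the $n$ sources then has an order that needs a single pass, and the task is to merge these $n$ orders into one short sequence. Sampling in the style of Ullman & Yannakakis (1991) achieves $\tilde O(\sqrt n)$ passes. Ordinary passes handle the paths with at most $\sqrt n$ edges, and the shortest path trees into and out of $\tilde O(\sqrt n)$ random vertices handle the rest.

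We show that no collection of orders avoids a polynomial loss, even on planar graphs. The obstacle is the requirement that every vertex be relaxed once before any vertex is relaxed again. Without it, the loss becomes polylogarithmic on all minor-free graphs.

### 1.1. Our Contributions

We call a sequence of vertices a *schedule*, and call it *universal* if relaxing its vertices in turn gives exact distances from every source (Section 2).

- We construct, in polynomial time, a universal schedule for any $K_h$-minor-free digraph in which each vertex occurs at most $(C\log^4 n)^{h-2}$ times, where $C$ is an absolute constant. The bound does not depend on the weights (Sections 3.1–3.3).
- We derive a Bellman-Ford algorithm with source-independent advice, and exact DAG projections of polylogarithmic width (Section 3.4).
- We prove that universal schedules made of full passes need $\Omega(n^{1/6})$ passes on some undirected planar graphs (Section 4.1).
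- We prove that every universal schedule has length $\Omega(n\log n/\log\log n)$ on some planar digraphs (Section 4.2). The worst-case length for planar digraphs is therefore $n(\log n)^{\Theta(1)}$.

These results concern what a fixed order of relaxations can achieve. We claim no improvement over adaptive shortest path algorithms such as those of Bernstein et al. (2022) and Hair et al. (2026).

### 1.2. Related Work

The first related line of work studies non-adaptive relaxation. Yen (1970) and Bannister & Eppstein (2012) save constant factors through the choice of order. Eppstein (2023) and Hu & Kozma (2024) prove lower bounds for sequences that must work for all weights from a given source. We fix the weights and vary the source.

The second is the representation of digraphs by acyclic ones, initiated by Assadi et al. (2025). A universal schedule is essentially an exact *DAG projection* in the sense of Haeupler et al. (2026), whose result is the closest to ours. For all digraphs with polynomially bounded nonnegative integer weights, they use $n^{o(1)}$ copies of each vertex and preserve distances up to a factor $1+1/\mathrm{polylog}\,n$. For minor-free graphs we remove both the error and the restriction on weights, and use polylogarithmically many copies. For exact distances we know of no earlier bound below roughly $\sqrt n$ copies, even for planar graphs.

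The problem changes if new edges may be added. Nested dissection gives a source-independent sweep over $O(n\log n)$ shortcut edges in planar graphs (Lipton et al., 1979; Cohen, 1996), and Bhore et al. (2026) construct DAG covers with Steiner points for planar and bounded-treewidth graphs. Those added edges store precomputed distances, which become invalid when the weights change. A schedule stores no distances and uses only the edges of the input.

Finally, our upper bound combines three known ideas. Ball growing with duplicated boundaries goes back to Awerbuch & Peleg (1990), and our directed version follows Bernstein et al. (2022) and the path covers of Haeupler et al. (2025). Bucketing distances relative to a hierarchy of clusters is due to Thorup (1999) and Pettie (2004). Bounds on the VC dimension of distance comparisons were developed by Chepoi et al. (2007), Li & Parter (2019), Le & Wulff-Nilsen (2024), and Karczmarz & Zheng (2025). What is new is a topological order for each source in which the place of a vertex is determined by polylogarithmically many such comparisons.

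## 2. Preliminaries

Let $G=(V,E)$ be a digraph with $n\ge2$ vertices, $m$ edges, real weights $w$, and no negative cycle. We write $d(u,v)$ for the distance from $u$ to $v$. Minors refer to the underlying undirected graph, and logarithms are in base two.

Given a source $s$, Bellman-Ford starts with labels $\ell_s=0$ and $\ell_v=\infty$ for $v\ne s$. To *relax* $v$ is to set
$$\ell_v\leftarrow\min\Big\{\ell_v,\ \min_{(u,v)\in E}\big(\ell_u+w(u,v)\big)\Big\}.$$

**Formal problem statement.** A *schedule* $\sigma$ is a finite sequence of vertices. It *covers* a walk $(s,x_1,\dots,x_p)$ if $x_1,\dots,x_p$ is a subsequence of $\sigma$.

**Lemma 2.1.** *Let $t$ be reachable from $s$. Relaxing the vertices of $\sigma$ in turn gives $\ell_t=d(s,t)$ if and only if $\sigma$ covers a shortest path from $s$ to $t$.*

*Proof.* By induction on the length of $\sigma$, the label $\ell_t$ is the least weight of a covered walk from $s$ to $t$. Removing a cycle from a covered walk leaves a covered walk of no greater weight. □

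**Definition 2.2.** A schedule is *universal* if it covers a shortest path from $s$ to $t$ whenever $t$ is reachable from $s$. Its *load* is the largest number of occurrences of a vertex. A *pass* is a schedule in which every vertex occurs exactly once.

A schedule of load $L$ runs in time $O(L(n+m))$.

**Normalization.** For the upper bound we may assume that $G$ is strongly connected and all weights are positive. We call such an instance *normalized*. The reduction has three steps.

1. If there are cycles of weight zero, add a tiny constant to every edge, small enough that each new shortest path is also an old one.
2. All cycles are now positive, so a vertex potential makes all edges positive without changing the shortest paths.
3. Add each missing reverse edge with a weight larger than the sum of all existing weights, and treat the connected components separately.

The underlying undirected graph is unchanged. The last step does not affect shortest paths between pairs that were already joined by a directed path.

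## 3. Schedules of Polylogarithmic Load

We will give each pair $(s,v)$ a *key* in a common totally ordered set, so that keys increase along shortest paths from $s$. Sorting the distinct keys then gives a universal schedule. The distance $d(s,v)$ would be a valid key, but it can take $n$ values for each $v$. We need keys that depend only weakly on $s$.

Section 3.1 constructs one coordinate of the key. Section 3.2 applies the construction recursively, and Section 3.3 counts the keys. Only the counting uses the excluded minor. We work with a normalized instance.

### 3.1. Splitting a set

Let $\varepsilon=1/(4\log n)$ and $\theta=\varepsilon/12$. Let $K$ be the least integer with $(1+\theta)^K>5n$. Then $K>1/\theta$ and $K=O(\log^2n)$.

Fix $X\subseteq V$ with $|X|\ge2$. With distances always measured in $G$, define
$$B^+(z,r)=\{v\in X: d(z,v)\le r\},\qquad B^-(z,r)=\{v\in X: d(v,z)\le r\},$$
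and let $B(z,r)=B^+(z,r)\cap B^-(z,r)$.

Algorithm 1 covers $X$ by smaller sets, called its *children*. They may overlap, and the vertex costs $\mu$ control the overlap. We write $\mu(S)=\sum_{v\in S}\mu(v)$.

**Algorithm 1** Split

*Input:* A set $X$ and costs $\mu:X\to[1,\infty)$ with $\mu(X)\le4n$.
*Output:* A center $c$ and the children of $X$.

1. Let $\rho$ be the least radius for which some $c\in X$ has $|B(c,\rho)|>|X|/2$. Fix such a $c$ and set $\Delta=\rho/(K+1)$.
2. Choose $R\in\{\rho,\rho+\Delta,\dots,\rho+(K-1)\Delta\}$ with $\mu\big(B(c,R+\Delta)\setminus B(c,R)\big)\le\theta\mu(X)$.
3. Create the child $Y=X\setminus B(c,R)$. Set $U=B(c,R+\Delta)$ and $\nu=\mu$. Multiply $\nu$ by 4 on $Y\cap U$.
4. While $U\neq\emptyset$:
   - (a) Pick $z\in U$ and a sign $\pm$ with $|B^\pm(z,K\Delta)|\le3|X|/4$.
   - (b) Choose $r\in\{0,\Delta,\dots,(K-1)\Delta\}$ so that $I=U\cap B^\pm(z,r)$ and $O=U\cap B^\pm(z,r+\Delta)$ satisfy $\nu(O\setminus I)\le\theta\nu(I)$.
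   - (c) Create the child $O$. Remove $I$ from $U$, and multiply $\nu$ by 4 on $O\setminus I$.

Let $b_v$ be the number of children that contain $v$.

**Lemma 3.1.** *All choices in Algorithm 1 can be made. The children cover $X$, each has size at most $3|X|/4$, and*
$$\sum_{v\in X}\mu(v)4^{b_v-1}\le(1+\varepsilon)\mu(X).$$

*Proof.* The ball $B(c,\rho)$ has at least two vertices, so $\rho>0$. Step 2 chooses among $K>1/\theta$ disjoint shells, so one of them is cheap enough. Since $R\ge\rho$, we have $|Y|<|X|/2$.

In Step 4(a), $K\Delta<\rho$ implies $|B(z,K\Delta)|\le|X|/2$. Hence $|B^+(z,K\Delta)|+|B^-(z,K\Delta)|\le3|X|/2$, and a suitable sign exists. This also bounds $|O|$.

Step 3 increases $\nu(X)$ by at most $3\theta\mu(X)$. Each execution of Step 4(c) increases it by at most $3\theta\nu(I)$. The sets $I$ are disjoint, and their costs do not change after removal. Thus at all times $\nu(X)\le(1+3\theta)\mu(X)+3\theta\nu(X)$, which gives
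$$\nu(X)\le\frac{1+3\theta}{1-3\theta}\,\mu(X)\le(1+\varepsilon)\mu(X)\le5n. \tag{1}$$
If Step 4(b) had no valid radius, we would get $\nu(U\cap B^\pm(z,K\Delta))>(1+\theta)^K\nu(z)>5n$, contradicting (1).

The loop ends because each iteration removes $z$. Every vertex outside the initial $U$ lies in $Y$, and every other vertex lies in the child created when it is removed. Its cost is multiplied by 4 for each child containing it except the last. So the final cost is $\nu(v)=\mu(v)4^{b_v-1}$, and (1) completes the proof. □

We next order the work within $X$. For a source $s$, the *offset* of $v$ is $d(s,v)-d(s,c)$. By the triangle inequality it lies in
$$J_v=[-d(v,c),\,d(c,v)].$$
The following lemma assigns $v$ a time slot using only its offset.

**Lemma 3.2.** *There is a totally ordered set of slots, each pointing to a child of $X$, and for each $v\in X$ a map $f_v$ from $J_v$ to the slots, such that:*

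1. *The slot $f_v(\delta)$ points to a child containing $v$.*
2. *If $\delta\in J_u$, $\delta'\in J_v$ and $\delta'-\delta\ge d(u,v)$, then $f_u(\delta)\le f_v(\delta')$.*
3. *The map $f_v$ is nondecreasing and takes $O(b_v\log^2n)$ values.*

*Proof.* Offsets below $-2\rho$ go to a first slot, and offsets of at least $2\rho$ go to a last slot. Both point to $Y$. Since $R<2\rho$, a vertex that admits such an offset belongs to $Y$.

Divide $[-2\rho,2\rho)$ into $4(K+1)$ half-open intervals of length $\Delta$. Each interval gets its own block of slots, and the blocks are ordered from left to right. For an offset in one of these intervals, let $t\in[0,\Delta)$ be its distance from the left endpoint. Consider two conditions on the pair $(v,t)$:
$$\mathrm{Out}(z,r):\ d(z,v)\le r+t,\qquad\qquad \mathrm{In}(z,r):\ d(v,z)\le r+\Delta-t.$$

We form a list of rules, each marked *front* or *back*. It begins with the front rule "not $\mathrm{Out}(c,R)$" and the back rule "not $\mathrm{In}(c,R)$", both pointing to $Y$. Each iteration of Step 4 then appends one rule pointing to its child $O$. This is the back rule $\mathrm{Out}(z,r)$ if the sign was $+$, and the front rule $\mathrm{In}(z,r)$ otherwise.

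A block has one slot per rule. The front rules come first, in list order, followed by the back rules in reverse list order. The pair $(v,t)$ receives the slot of the first rule *in the list* that it satisfies.

*Property 1.* If one of the first two rules holds, then $d(c,v)>R$ or $d(v,c)>R$, so $v\in Y$. Otherwise $v\in B(c,R+\Delta)$, which is the initial $U$. Among the vertices of the current $U$, the next rule holds for all of $I$ and for none outside $O$. So $v$ stays in $U$ until it satisfies a rule, and it belongs to that rule's child. Some rule is satisfied because $U$ eventually becomes empty.

*Property 2.* Since $\delta'\ge\delta$, only offsets in the same interval need an argument. Let the pairs be $(u,t)$ and $(v,t')$, where $t'-t\ge d(u,v)$. If $(u,t)$ satisfies $\mathrm{Out}(z,r)$, then so does $(v,t')$, because
$$d(z,v)\le d(z,u)+d(u,v)\le r+t'.$$
If $(v,t')$ satisfies $\mathrm{In}(z,r)$, then so does $(u,t)$, because
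$$d(u,z)\le d(u,v)+d(v,z)\le r+\Delta-t.$$
Thus every back rule that holds for $(u,t)$ holds for $(v,t')$, and every front rule that holds for $(v,t')$ holds for $(u,t)$.

Take the first rule satisfied by either pair. If both satisfy it, their slots are equal. If only $(u,t)$ does, it is a front rule, and its slot precedes those of all later rules. If only $(v,t')$ does, it is a back rule, and its slot follows those of all later rules.

*Property 3.* Monotonicity is Property 2 with $u=v$. At most $b_v+1$ rules point to children containing $v$, so $f_v$ takes at most $2+4(K+1)(b_v+1)$ values. □

If $Y$ is empty we discard it. By Property 1, the slots pointing to it are never used.

### 3.2. From splits to keys

We now split recursively. Many slots point to the same child, and they all share a single recursive decomposition of it. This keeps the number of centers relevant to each vertex small.

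**Lemma 3.3.** *Starting from $V$ and repeatedly applying Algorithm 1 with suitable costs, we obtain a tree of sets whose leaves are singletons and in which each vertex belongs to $O(\log^2n)$ nodes.*

*Proof.* For the tree built so far, define
$$\phi(v)=\sum_{\text{leaves }X\ni v}\Big(1+\frac{\log|X|}{\log n}\Big),\qquad \mu(v)=2^{\phi(v)}.$$
Each summand lies in $[1,2]$, and initially $\mu(V)=4n$. While some leaf $X$ has at least two vertices, split it using the current costs $\mu$.

We claim that $\mu(V)$ never increases, so these costs are always a valid input. For $v\in X$, the summand of $X$ is replaced by $b_v$ summands. The first is smaller than the old one by at least $\log(4/3)/\log n$, and each of the others is at most 2. By Lemma 3.1, the new total cost of $X$ is at most
$$(3/4)^{1/\log n}\sum_{v\in X}\mu(v)4^{b_v-1}\le(3/4)^{1/\log n}(1+\varepsilon)\mu(X)\le\mu(X).$$
The last inequality uses $1+\varepsilon\le e^{1/(4\log n)}$ and $e^{1/4}<4/3$. Costs outside $X$ do not change.

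At the end, $v$ lies in at most $\phi(v)\le\log(4n)$ leaves. The tree has depth $O(\log n)$, and every node containing $v$ is an ancestor of a leaf containing $v$, or is such a leaf. □

Write $c_X$ and $f^X_v$ for the center and the slot maps of a node $X$.

**Algorithm 2** Universal Schedule

1. Build the tree of Lemma 3.3.
2. For each pair $(s,v)$, start at the root. At a node $X$, record the slot $f^X_v\big(d(s,v)-d(s,c_X)\big)$ and move to the child it points to. Stop at a leaf, and let $\mathrm{key}_s(v)$ be the recorded sequence.
3. Sort the distinct keys lexicographically. For each key, output the vertex in the leaf where it ends.

By Property 1, the descent for $(s,v)$ visits only nodes containing $v$, and ends in a leaf $\{v\}$. Two keys with a common prefix reach the same node. Hence the lexicographic comparison is well defined, and neither key is a proper prefix of the other. The algorithm runs in polynomial time.

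**Lemma 3.4.** *The output of Algorithm 2 covers every shortest path.*

*Proof.* Let $(u,v)$ be an edge on a shortest path from $s$. At any node reached by both descents, the offset of $v$ exceeds that of $u$ by $d(s,v)-d(s,u)=d(u,v)$. By Property 2, the slot of $u$ is no later than the slot of $v$. The keys differ because they end in different leaves. So $\mathrm{key}_s(u)<\mathrm{key}_s(v)$, and keys increase along the whole path. □

### 3.3. Counting the keys

A key has $O(\log n)$ coordinates, so multiplying the numbers of choices gives no useful bound. We instead show that few combinations are realized by actual sources.

**Definition 3.5.** A *test at $v$* is a pair $(c,\tau)\in V\times\mathbb R$. A source $s$ *passes* it if $d(s,v)-d(s,c)>\tau$. A set of tests is *shattered* if each of its subsets is exactly the set of its tests passed by some source. The *comparison dimension* of the instance is the largest size of a shattered set of tests at a common vertex.

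**Theorem 3.6.** *On a normalized instance of comparison dimension $D$, Algorithm 2 returns a universal schedule of load at most $(C\log^4n)^D$, where $C$ is an absolute constant.*

*Proof.* Fix $v$. By Property 3, the slot of $v$ at a node $X$ is determined by comparing its offset with $O(b_v(X)\log^2n)$ thresholds. There are finitely many sources, so all these comparisons can be taken to be tests as in Definition 3.5.

The sum of $b_v(X)$ over internal nodes $X\ni v$ counts the non-root nodes containing $v$. It is $O(\log^2n)$ by Lemma 3.3. Therefore $\mathrm{key}_s(v)$ is determined by a list of $M=O(\log^4n)$ tests at $v$, and this list does not depend on $s$.

The Sauer–Shelah lemma (Sauer, 1972) states that a family of subsets of an $M$-element set that shatters no set of size $D+1$ has at most $\sum_{i\le D}\binom Mi\le(M+1)^D$ members. This bounds the number of keys of $v$. Universality follows from Lemma 3.4. □

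The next lemma is a version of the known VC bounds cited in Section 1.2. We include the Voronoi argument for completeness.

**Lemma 3.7.** *A normalized $K_h$-minor-free instance has comparison dimension at most $h-2$.*

*Proof.* Let $(c_1,\tau_1),\dots,(c_k,\tau_k)$ be shattered tests at $v$. Put $c_0=v$ and $\tau_0=0$. At each vertex $x$, rank the indices $0,\dots,k$ by increasing $d(x,c_i)+\tau_i$, breaking ties toward the smaller index. Then $x$ passes test $i$ exactly when $i$ ranks ahead of $0$.

Suppose $i$ ranks ahead of $j$ at $x$, and $y$ lies on a shortest path from $x$ to $c_i$. Moving to $y$ lowers the score of $i$ by exactly $d(x,y)$ and that of $j$ by at most $d(x,y)$. So $i$ also ranks ahead of $j$ at $y$.

Let $V_i$ be the set of vertices where $i$ ranks first. It contains the source that passes exactly the tests in $\{i\}\setminus\{0\}$, so it is nonempty. By the previous paragraph, it contains $c_i$ and is connected.

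For $i\ne j$, take the source that passes exactly the tests in $\{i,j\}\setminus\{0\}$. There $i$ and $j$ are the first two indices, say with $i$ first. Along a shortest path from this source to $c_j$, the index $j$ stays ahead of every index other than $i$. The path therefore lies in $V_i\cup V_j$, starting in $V_i$ and ending in $V_j$. So $V_0,\dots,V_k$ are disjoint, connected and pairwise adjacent. They form a $K_{k+1}$ minor, and $k+1\le h-1$. □

Together with the normalization of Section 2, this proves our main result.

**Theorem 3.8.** *Every $K_h$-minor-free digraph with real weights and no negative cycle has a universal schedule of load at most $(C\log^4n)^{h-2}$, and one can be found in polynomial time. If all cycles have positive weight, the schedule covers every shortest path. For planar digraphs the load is $O(\log^{12}n)$.*

### 3.4. Consequences for Bellman-Ford

Suppose we build the schedule $\sigma$ from predicted weights $\hat w$ under which all cycles are positive. Later we receive the true weights $w$ and a source $s$. Let $\eta$ be the least integer such that every vertex reachable from $s$ has a $w$-shortest path from $s$ made of at most $\eta$ pieces, each a single edge or a $\hat w$-shortest path.

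**Corollary 3.9.** *On a $K_h$-minor-free graph, repeating $\sigma$ until a repetition changes no label computes the exact distances from $s$ in time $(\eta+1)(n+m)(\log n)^{O(h)}$.*

*Proof.* One copy of $\sigma$ covers any one piece, so the labels are correct after $\eta$ repetitions by Lemma 2.1. Every vertex occurs in $\sigma$, so a repetition without changes certifies correctness. □

A perfect prediction has $\eta\le1$ for every source, and every prediction has $\eta\le n-1$. If $w$ arises from $\hat w$ by lowering $f$ edge weights, then $\eta\le2f+1$, because the portions of a $w$-shortest path that avoid those edges are $\hat w$-shortest.

An *exact DAG projection* of $G$ is a DAG with a weight-preserving homomorphism to $G$ in which the least distance from a copy of $s$ to a copy of $t$ is $d(s,t)$, for all $s$ and $t$. Its *width* is the largest number of copies of a vertex.

**Corollary 3.10.** *Every $K_h$-minor-free digraph without negative cycles has an exact DAG projection of width $(\log n)^{O(h)}$ with $m(\log n)^{O(h)}$ edges.*

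*Proof.* Prepend one pass to the schedule of Theorem 3.8 and create a node for each position. Join an earlier position to a later one whenever their vertices form an edge of $G$. If the load was $L$, the width is at most $L+1$ and there are at most $(L+1)^2m$ edges. □

## 4. Lower Bounds for Planar Graphs

Both bounds use a family of unique shortest paths. A universal schedule must cover each of them, and we fix for each path a matching of its vertices after the first to increasing positions of the schedule.

### 4.1. Full passes are not enough

The following bound allows a different order in every pass, so it applies to alternation between any collection of orders. The vertex-splitting device is adapted from Assadi et al. (2025).

**Theorem 4.1.** *For infinitely many $n$, there is an undirected planar graph on $n$ vertices with positive weights on which every universal concatenation of passes has $\Omega(n^{1/6})$ passes.*

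*Proof.* Take the $2q^3$ points of $[q]\times[2q^2]$ and the $q^3$ lines $y=ax+b$ with $a\in[q]$ and $b\in[q^2]$. There are $q^4$ incidences between them. Draw small disjoint disks around the points. Translate the lines slightly so that no three are concurrent, while any two that shared one of the points still cross inside its disk.

Clip the lines to a large box, place vertices at their ends and crossings, and use Euclidean edge lengths. Each line is the unique shortest path between its ends.

Now split each crossing into an upper and a lower vertex joined by an edge of tiny weight. Attach the upper left and upper right edges to the upper vertex, and the other two to the lower vertex. The graph is planar, has $O(q^6)$ vertices, and the lines remain unique shortest paths. Traversed from left to right, two crossing lines visit their two common vertices in opposite orders.

Suppose $p$ passes cover all lines from left to right. Call an incidence *broken* if the vertices of the line inside the point's disk are not all matched within one pass. Each line has at most $p-1$ broken incidences. Two unbroken incidences at the same point cannot use the same pass, since that pass would have to order two vertices both ways. So each point has at most $p$ unbroken incidences. Hence $q^4\le q^3(p-1)+2q^3p$, which gives $p\ge q/3$. □

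### 4.2. Constant load is not enough

**Theorem 4.2.** *For infinitely many $n$, there is a planar digraph on $n$ vertices with nonnegative weights on which every universal schedule has length $\Omega(n\log n/\log\log n)$.*

A topological order of an exact DAG projection is a universal schedule, so the same bound holds for the number of nodes in such a projection.

If two paths visit a set of vertices in opposite orders, they can be matched to the same position at only one of those vertices. We build a graph with many vertices at which $k$ paths meet, arranged so that each pair of these paths typically meets many more times in opposite orders. The construction is an iterated substitution, in the spirit of the obstacle product of Abboud & Bodwin (2017). Fix $k\ge2$, and let $q=2k^2$ and $A=[q]\times[kq]$.

**Gadgets.** A gadget is a plane digraph made of *bundles*. A bundle is a family of disjoint directed paths, called *lanes*, whose ends lie on the outer face. There is a vertex at every crossing. Our gadgets have the following property.

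> $(*)$ All lanes of a bundle have the same length. Any other path from the start of one of its lanes to the end of one of its lanes is strictly longer.

In a *plain gadget*, each bundle consists of parallel directed segments spanning the length of a long thin rectangle. The rectangles have a common center and are pairwise nonparallel. Weights are Euclidean, and $(*)$ follows by projecting onto the direction of the bundle.

The *hub gadget* has $k$ bundles. For $j=2,\dots,k$, bundle $j$ consists of the lines of slope $j-2$ that meet $A$, directed to the right and cut off by a very long rectangle. It has at most $2kq$ lanes, again with Euclidean weights.

Bundle 1 is a single lane, the *snake*. It enters from above, runs down $x=q+\frac12$, up $x=q$, down $x=q-\frac12$, and so on, finally running up $x=1$ and down $x=\frac12$ before leaving below. It turns only above or below all the lines. Each snake edge weighs more than all line edges together.

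Property $(*)$ holds for the straight bundles because snake edges are too heavy to help. For the snake, note that line edges move to the right, so they can only lead back to earlier snake vertices. Every walk from its start to its end therefore uses all its edges, and $(*)$ follows.

Counterclockwise around the hub gadget, we see the entries of bundles $1,2,\dots,k$ and then their exits in the same order. At a point of $A$ the snake runs upward, so there we see the incoming edges of bundles $2,\dots,k,1$ and then their outgoing edges in the same order.

**The construction.** We define plane digraphs $G_0,\dots,G_k$ with positive weights. Each is a union of edge-disjoint paths, called *strands*, which have colors in $[k]$. Some vertices are designated *hubs*. We maintain three invariants in $G_t$.

1. Each strand is the unique shortest path between its ends, and its ends have degree one.
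2. At most $k$ strands meet at a vertex, and any two of them cross there.
3. Each hub lies on one strand of each color. Counterclockwise around it are the incoming edges of colors $t+1,\dots,t+k$ modulo $k$, and then the outgoing edges in the same order.

The graph $G_0$ consists of $k$ strands crossing at one hub. We obtain $G_{t+1}$ from $G_t$ as follows.

- Replace each strand of color $t+j$ by parallel strands of that color, one for each lane in bundle $j$ of the hub gadget. Multiply the weights of the copied edges by a large factor.
- Replace each hub by an unreflected copy of the hub gadget, with bundle $j$ carrying color $t+j$. The points of $A$ in these copies are the new hubs.
- Replace every other internal vertex of a strand by a plain gadget with the required numbers of lanes. This is possible because pairwise crossing strands leave a vertex opposite to where they enter in the cyclic order.

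Number the lanes of each bundle from left to right, as seen in the direction of travel. A new strand then has the same lane number in every gadget it visits.

Invariants 2 and 3 follow from the description of the gadgets. For Invariant 1, a path between the ends of a new strand projects to a walk in $G_t$. If the scaling factor is large enough, a shortest such path must project to the old strand. It therefore enters and leaves each gadget through the same bundle, and $(*)$ forces it to be the new strand.

Each step replaces a vertex by $k^{O(1)}$ vertices, so $G_k$ has $N\le k^{O(k)}$ vertices.

*Proof of Theorem 4.2.* The hubs of $G_k$ are indexed by $(z_1,\dots,z_k)\in A^k$, where $z_t$ is the point chosen when $G_t$ is formed. Fix two colors $i<j$. When $G_i$ is formed, color $i$ is carried by the snake and color $j$ by a straight bundle.

Call two hubs *equivalent* if they agree outside coordinate $i$ and their $i$-th coordinates lie on the same line of that bundle. The number of equivalence classes is at most
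$$2kq\,|A|^{k-1}=\frac2q\,|A|^k.$$

All hubs in a class lie on one strand $P$ of color $i$ and one strand $Q$ of color $j$. Indeed, this holds for their ancestors in $G_i$. It persists in later steps because the later coordinates agree and strands keep their lane numbers. Moreover, $P$ and $Q$ visit these hubs in opposite orders, since the snake moves to the left and the lines move to the right. So $P$ and $Q$ are matched to the same schedule position at no more than one hub of the class.

Summing over pairs of colors, the fraction of hubs at which some two strands share a position is at most $\binom k2\cdot\frac2q<\frac12$. Every other hub occurs at least $k$ times in the schedule.

To make the hubs dominate the vertex count, replace each by a directed path on $N$ vertices with edges of weight zero. Attach the incoming edges to its first vertex and the outgoing edges to its last. Invariant 3 keeps the graph planar, and the strands remain unique shortest paths. The argument above applies separately to the $r$-th vertices of these paths, for each $r\in[N]$. Hence every universal schedule has length at least $kN|A|^k/2$.

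The resulting graph has $n\le2N|A|^k\le k^{O(k)}$ vertices. So the length is at least $kn/4$, and $k=\Omega(\log n/\log\log n)$. □

## 5. Conclusion

On minor-free graphs, the advice for Bellman-Ford need not depend on the source. The price is polylogarithmic if a vertex may be revisited at any time, and polynomial if the algorithm is confined to full passes.

Our exponents are large, and we have not evaluated the schedules experimentally. For planar digraphs the correct power of $\log n$ lies between 1 and 12, and we do not know whether it must grow with $h$. Algorithm 2 uses all pairwise distances, so a near-linear construction would be of interest. It would also be useful to have a schedule whose performance degrades gracefully when a few weights increase, as Corollary 3.9 guarantees when they decrease.
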